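\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[1]
\newcommand{\R}{\mathbb R}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ibld}{\mathbf I}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Sharp Lipschitz Bounds and a Parity Law for Splines under Nonnegative Fractional Derivative Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
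\maketitle

\begin{abstract}
Lebair and Shen proved that least squares splines with a nonnegative derivative of any integer order are Lipschitz in the sup-norm, uniformly in the number $K$ of knots. We show that this fails at every noninteger order $\nu>1$ and find the exact growth of the Lipschitz constant. The knots are quasi-uniform, the design has gaps $O(1/n)$, and $K^{3/2}/n\to0$. For the Riemann--Liouville derivative the constant has order $K^{d}$, where $d$ is the distance from $\nu$ to the integers, except at half-integers, where it has order $\sqrt K/\log K$. For the Caputo derivative it has order $\sqrt K$. Risk bounds require the Lipschitz inequality only when one data vector comes from a feasible spline. In the Riemann--Liouville case, and away from the endpoints, this weaker constant obeys a parity law: it has the same order as the full constant if $\lfloor\nu\rfloor$ is even, and is $O(K^\varepsilon)$ for every $\varepsilon>0$ if $\lfloor\nu\rfloor$ is odd.
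\end{abstract}

\section{Introduction}

A shape constrained least squares estimator is a projection onto a convex cone, so it is nonexpansive in the norm that defines it. Its behavior in the sup-norm is harder to control. A spline estimator has the \emph{uniform Lipschitz property} if its sup-norm Lipschitz constant stays bounded as knots are added. Bounds for the bias and the stochastic error then follow as they do for a linear estimator.

This property was obtained for monotone P-splines in \cite{SW} and for convex B-splines in \cite{WS}. Lebair and Shen \cite{LS} proved it for a nonnegative derivative of arbitrary integer order, and later established it for a two stage estimator \cite{LS2}. Their proof rests on Shadrin's solution of de Boor's conjecture \cite{Sh}; see also \cite{Go}. That theorem bounds the $L_\infty$-norm of the orthogonal projector onto polynomial splines independently of the knots. It has been extended to periodic splines \cite{Pa}, Chebyshev splines \cite{KP1}, and certain perturbations of spline spaces \cite{KP2}. The order is an integer in all of these results.

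The constraints themselves form a continuous scale. Williamson \cite{Wi} introduced multiply monotone functions of real order, which are mixtures of truncated powers. The associated splines are the fractional splines, studied on uniform grids in \cite{UB}. For certain kernel spaces with quasi-uniform centers, the orthogonal projector is bounded in $L_\infty$ \cite{HNSW}. A bound of that kind does not suffice under a shape constraint, because the data select the active knots, and these can form any subset of the grid.

This paper determines how the theorem of \cite{LS} changes when the order $\nu>1$ is not an integer. We keep its conditions on the knots and design points, but assume $K^{3/2}/n\to0$ in place of $K/n\to0$. The contributions are as follows.

(1) Under the Riemann--Liouville constraint, the Lipschitz constant has exact order $K^{d}$ with $d=\operatorname{dist}(\nu,\mathbb Z)$ if $d<1/2$, and $\sqrt K/\log K$ if $d=1/2$ (Theorem~\ref{thm:RL}). This order is attained by perturbing a feasible spline.

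(2) For such perturbations, the error away from the endpoints depends on the parity of $\lfloor\nu\rfloor$ (Theorem~\ref{thm:parity}). If $\lfloor\nu\rfloor$ is even, the polynomial growth remains. If it is odd, the growth is slower than every power of $K$. This is a nonlinear effect of the inequality constraints, since the linear pieces of the estimator have polynomially growing norms in both cases.

(3) Under the Caputo constraint, or after adding an intercept to the Riemann--Liouville model, the Lipschitz constant has exact order $\sqrt K$, however close $\nu$ is to an integer (Theorem~\ref{thm:Caputo}).

The upper bounds use Maz'ya's method of weighted positivity. It was developed for the fractional Laplacian by Eilertsen \cite{Ei} and gave sharp polyharmonic regularity in \cite{MM}. The parity of the integer part of the order is also known to matter for maximum principles of higher-order fractional Laplacians \cite{AJS}. We prove all the weighted inequalities that we need.

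Section~\ref{sec:main} defines the estimator and states the results, and Section~\ref{sec:proof} proves them. Risk bounds are derived in Section~\ref{sec:appl}, and Section~\ref{sec:concl} lists open questions.

\textit{Notation.} Throughout, $\nu>1$ is not an integer, and
\[
m:=\lceil\nu\rceil,\qquad \theta:=\nu-m+1\in(0,1),\qquad d:=\min(\theta,1-\theta).
\]
We write $\|\cdot\|_p$ for the $L_p$-norm, $\ip{\cdot}{\cdot}$ for the $L_2$-inner product, $H^\nu$ for the Sobolev space on $\R$, and $\wh f(\xi)=\int f(x)e^{-ix\xi}dx$. Functions on $[0,1]$ are extended by zero unless stated otherwise, and $\Ibld_S$ is the indicator of $S$. The relations $\lesssim$ and $\asymp$ allow constants that depend only on the fixed parameters of Section~\ref{sec:results}. Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$, and let $\chi_\rho:=\chi(\cdot/\rho)$.

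\section{Shape Constrained Fractional Splines: Lipschitz Constants}\label{sec:main}

Let $k_a(x):=x_+^{a-1}/\Gamma(a)$, continued analytically in $a$ as a distribution, so that $k_a*k_b=k_{a+b}$ and $k_0=\delta_0$. Put $k:=k_\nu$. The Riemann--Liouville derivative of $f$ of order $\nu$ is $k_{-\nu}*f$ on $(0,1)$. The Caputo derivative is obtained by first subtracting the Taylor polynomial of degree $m-1$ at $0$. We refer to \cite{SKM} for fractional calculus. Both derivatives send $k(\cdot-t)$ to $\delta_t$ for $0<t<1$. Their bounded null functions form the respective spaces
\[
\Ncal_R:=\spn\{x^{\nu-1},\dots,x^{\nu-m+1}\},\qquad \Ncal_C:=\spn\{1,x,\dots,x^{m-1}\}.
\]

\subsection{The constrained estimator}

As in \cite{LS}, consider knots $0=\kappa_0<\dots<\kappa_K=1$ and a design $P$ with points $0=x_0<\dots<x_n=1$ such that
\begin{equation}\label{eq:mesh}
c_{\kappa,1}h\le\kappa_i-\kappa_{i-1}\le c_{\kappa,2}h,\qquad x_i-x_{i-1}\le c_\omega/n,\qquad\text{where } h:=1/K.
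\end{equation}
Given a subspace $\Ncal\subseteq\Ncal_R+\Ncal_C$, define the cone
\[
\Ccal:=\Big\{p+\sum_{i=1}^{K-1}a_i\,k(\cdot-\kappa_i)\ \Big|\ p\in\Ncal,\ a_i\ge0\Big\}\subset C[0,1],
\]
and let $\Scal$ be its linear span. Let $\ip fg_P:=\sum_{i=0}^{n-1}(x_{i+1}-x_i)f(x_i)g(x_i)$, where vectors are identified with functions on $P$. For data $\mathbf y\in\R^{n+1}$, the estimator $\wh f_{\mathbf y}$ minimizes $\ip{\mathbf y-g}{\mathbf y-g}_P$ over $g\in\Ccal$. At an integer order, with $\Ncal=\Ncal_C$, this definition gives the estimator of \cite{LS}.

For an interval $J\subseteq[0,1]$, let $\Lcal_P(J)$ be the least constant such that
\begin{equation}\label{eq:lip}
\|\wh f_{\mathbf y}-\wh f_{\mathbf y'}\|_{L_\infty(J)}\le\Lcal_P(J)\,\|\mathbf y-\mathbf y'\|_\infty,\qquad\forall\ \mathbf y,\mathbf y'.
\end{equation}
Let $\Mcal_P(J)\le\Lcal_P(J)$ be the least constant when $\mathbf y'$ is restricted to the vectors $g_0|_P$ with $g_0\in\Ccal$, for which $\wh f_{\mathbf y'}=g_0$. The bias bound in \cite[Proposition 4.1]{LS} uses only this restricted inequality.

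\subsection{Growth of the Lipschitz constants: main results}\label{sec:results}

Fix $\nu$, $c_\omega\ge1$, $0<c_{\kappa,1}\le1\le c_{\kappa,2}$, $\delta\in(0,\frac12)$ and $\varepsilon>0$. Put $J_\delta:=[\delta,1-\delta]$ and
\[
\Phi(K):=\begin{cases}K^d&\text{if } d<1/2,\\ \sqrt K/\log K&\text{if } d=1/2.\end{cases}
\]
Let $K=K_n\to\infty$ with $K^{3/2}/n\to0$. For all large $n$ the estimator is unique, and the following theorems hold uniformly over knots and designs satisfying (\ref{eq:mesh}).

\begin{theorem}\label{thm:RL}
If $\Ncal=\Ncal_R$, then $\Lcal_P([0,1])\asymp\Lcal_P(J_\delta)\asymp\Mcal_P([0,1])\asymp\Phi(K)$.
\end{theorem}

\begin{theorem}\label{thm:parity}
Let $\Ncal=\Ncal_R$. If $\lfloor\nu\rfloor$ is even, then $\Mcal_P(J_\delta)\asymp\Phi(K)$. If $\lfloor\nu\rfloor$ is odd, then $\Mcal_P(J_\delta)\lesssim K^\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:Caputo}
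If $\Ncal$ contains the constant functions, in particular if $\Ncal=\Ncal_C$, then $\Lcal_P([0,1])\asymp\sqrt K$.
\end{theorem}

At integer orders all of these constants are bounded, by \cite[Theorem 2.1]{LS}.

\subsection{Overview of the proof}

We first replace the sum over the design by an integral. The lower bounds then come from two constructions. In the first, $m$ neighboring knots imitate the unbounded function $x_+^{\theta-1}$. In the second, the error of approximating a constant consists of a spike and a long plateau of equal energy.

For the upper bounds, we integrate the residual $\nu$ times. The result is nonpositive at all knots and zero at the active ones. Multiplication by a positive weight preserves these conditions, so the product can be used in the optimality conditions. The Mellin transform turns the resulting quadratic form into an explicit $2\times2$ matrix. Its off-diagonal entry contains the factor $-\sin\pi\nu$. The size of this factor determines $\Phi$, and its sign determines the parity law.

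\section{Proof of the Main Results}\label{sec:proof}

Throughout this section $K$ is large, and $x_*$ denotes a point of $[0,1]$.

\subsection{Technical lemmas}

Let $D$ be convolution with $k_{-\nu}(-\,\cdot)$, that is, the Fourier multiplier $(-i\xi)^\nu$. On a half-line $(a,\infty)$, $D\varphi$ depends only on $\varphi|_{(a,\infty)}$. Off the support of $\varphi$,
\begin{equation}\label{eq:tail}
D\varphi(x)=\frac1{\Gamma(-\nu)}\int_x^\infty\varphi(t)(t-x)^{-1-\nu}dt.
\end{equation}
A \emph{$\rho$-bump at $x_*$} is a smooth function supported within $O(\rho)$ of $x_*$ whose $j$th derivative is $O(\rho^{-j})$ for each $j$. By scaling and (\ref{eq:tail}), it satisfies
\begin{equation}\label{eq:bump}
|D\varphi(x)|\lesssim\rho^{-\nu}(1+|x-x_*|/\rho)^{-1-\nu}.
\end{equation}
Accordingly, define
\[
N_\rho g(x_*):=\frac1\rho\int|g(x)|\,(1+|x-x_*|/\rho)^{-1-\nu}dx.
\]

Let $\Hcal$ be the space of real functions in $H^\nu$ supported in $[-2,1]$. These are of class $C^{m-2}$, and $\|D\varphi\|_2\asymp\|\varphi\|_{H^\nu}$ on $\Hcal$. For $g\in\Scal$, let $\bar g$ be its extension by zero to the left and by its defining formula to the right. Put $\mu_g:=k_{-\nu}*\bar g$. Then
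\begin{equation}\label{eq:dual}
\ip g{D\varphi}=\mu_g(\varphi)
\end{equation}
for smooth $\varphi\in\Hcal$. On $(0,\infty)$ we have $\mu_g=\sum a_i\delta_{\kappa_i}+t^{-\nu}q(t)\,dt$, where $q$ is a polynomial of degree less than $m$ with $q(0)=g(0)/\Gamma(1-\nu)$. The part of $g$ in $\Ncal_R$ contributes a combination of $\delta_0,\dots,\delta_0^{(m-2)}$. By density, (\ref{eq:dual}) holds for all $\varphi\in\Hcal$ that vanish near $0$, and for all $\varphi\in\Hcal$ if $\Ncal=\Ncal_R$.

For $r\in L_2[0,1]$, define the integrated residual
\[
u_r(t):=\chi_2(t)\int k(x-t)\,r(x)\,dx.
\]
It belongs to $\Hcal$, and its derivatives on $(-\infty,-\frac12]$ are $O(\|r\|_2)$. Hence
\begin{equation}\label{eq:ur}
Du_r=r\ \text{ on }(-1,\infty),\qquad |Du_r(x)|\lesssim\|r\|_2\,|x|^{-1-\nu}\ \text{ for }x\le-1.
\end{equation}

For a set $E$ of interior knots, let $V_E:=\Ncal+\spn\{k(\cdot-t):t\in E\}$. The \emph{nodes} of $E$ are its elements together with $0$ and $1$, where each endpoint is counted $m-1$ times. The first lemma bounds point values by local averages.

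\begin{lemma}\label{lem:inverse}
Let $g\in\Scal$, $0<\rho\le1$ and $I:=(x_*-\rho,x_*+\rho)$.
\begin{itemize}
\item[(1)] On each $I_i:=[\kappa_{i-1},\kappa_i]$ we have $\|g\|_{L_\infty(I_i)}+\|g'\|_{L_1(I_i)}\lesssim N_hg(\kappa_i)$. In particular, $\|g\|_\infty\lesssim\sqrt K\|g\|_2$.
\item[(2)] If $\Ncal=\Ncal_R$, $g\in V_E$, and $I$ contains at most $m-1$ nodes of $E$, then $|g(x_*)|\lesssim N_\rho g(x_*)$.
\item[(3)] The bound in (2) also holds if $\Ncal=\Ncal_R$, $I\subset(0,1)$, and $Q\mu_g\le0$ on $I$ for a monic polynomial $Q$ of degree at most $m-2$ whose roots are real and within $2\rho$ of $x_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega_\rho:=k_{-\nu}*((1-\chi_\rho)k)=\delta_0-k_{-\nu}*(\chi_\rho k)$. The first expression shows that $\omega_\rho$ is smooth and supported in $(0,\infty)$. The second shows that $\omega_1$ and $\omega_1'$ are $O(x^{-1-\nu})$. Since $\omega_\rho=\rho^{-1}\omega_1(\cdot/\rho)$, we have on $[0,1]$
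\begin{equation}\label{eq:mean}
g=(\chi_\rho k)*\mu_g+\omega_\rho*g,\qquad|\omega_\rho*g|+\rho|(\omega_\rho*g)'|\lesssim N_\rho g.
\end{equation}

(1) On $I_1$, $g$ lies in a fixed dilation invariant space of finite dimension, and the claim follows from equivalence of norms. Let $i\ge2$ and use (\ref{eq:mean}) with $\rho=c_{\kappa,1}h/2$. Only the restriction of $\mu_g$ to $I_i':=[\kappa_{i-1}-\rho,\kappa_i)$ contributes on $I_i$, and $t\asymp\kappa_i$ there. Let $\beta$ be a copy of $\chi$ rescaled to $I_i$. Testing (\ref{eq:dual}) with $(t/\kappa_i)^\nu q\beta$ and using (\ref{eq:bump}) gives $\sup_{I_i'}|t^{-\nu}q|\lesssim h^{-\nu}N_hg(\kappa_i)$. Testing with a bump at $\kappa_{i-1}$ then gives $|\mu_g|(I_i')\lesssim h^{1-\nu}N_hg(\kappa_i)$. The claim follows because $\|\chi_\rho k\|_\infty+\|(\chi_\rho k)'\|_1\lesssim h^{\nu-1}$.

(2) Write $\zeta:=\chi_\rho(x_*-\cdot)$ and $k_*:=k(x_*-\cdot)\in C^{m-2}$. By (\ref{eq:mean}), it suffices to bound $\mu_g(\zeta k_*)$. If $1\in I$, there is no other node in $I$, so this term is zero. Otherwise let $p$ be the Hermite interpolant of $k_*$ at the nodes in $I$. Then $\mu_g(\zeta k_*)=\mu_g(\zeta p)$. By Newton's formula, $\zeta p$ is $\rho^{\nu-1}$ times a $\rho$-bump. Now apply (\ref{eq:bump}) and (\ref{eq:dual}).

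(3) Let $p$ interpolate $k_*$ at the $j\le m-2$ roots of $Q$. Then $k_*=p+QR$, where $R$ is a divided difference of order $j$, so $|R|\lesssim\rho^{\nu-1-j}$ on $I$. As $Q\mu_g$ has one sign on $I$,
\[
|\mu_g(\zeta k_*)|\lesssim|\mu_g(\zeta p)|+\rho^{\nu-1-j}|\mu_g(\zeta Q)|\lesssim N_\rho g(x_*).\qedhere
\]
\end{proof}

Recall that a divided difference of $u$ of order $j\ge1$, at points spanning an interval $I$, equals $\int Bu^{(j)}/j!$. Here the B-spline $B$ is a probability density on $I$ with $B\le j/|I|$. We call $u\in H^\nu$ \emph{pinned} on an interval if each of $u,\dots,u^{(m-2)}$ has a zero there and $\int Bu^{(m-1)}=0$ for a probability density $B\lesssim K$ on that interval. Put
\[
\lambda_\rho:=1\ \text{ if }d<\tfrac12,\qquad\lambda_\rho:=\sqrt{\log(3+K\rho)}\ \text{ if }d=\tfrac12.
\]

\begin{lemma}\label{lem:cut}
If $u\in H^\nu$ is pinned on $[-2\rho,2\rho]$, then $\|(1+|x|/\rho)\,D(\chi_{4\rho}u)\|_2\lesssim\lambda_\rho\|Du\|_2$.
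\end{lemma}

\begin{proof}
Rescale the interval to $[-2,2]$, so that now $B\lesssim K\rho$, and normalize $\|Du\|_2=1$. Split $u=u_1+u_2$ into the frequencies $|\xi|\le1$ and $|\xi|>1$. Then $\|u_2\|_{H^\nu}+\|u_1^{(m)}\|_\infty\lesssim1$. If $\theta<\frac12$, we also have $\|u_1^{(m-1)}\|_\infty\lesssim1$, because $|\xi|^{-\theta}\in L_2[-1,1]$. If $\theta\ge\frac12$, the bounds $|\wh B|\le1$ and $\|B\|_2^2\lesssim K\rho$ give
\[
\Big|\int Bu_1^{(m-1)}\Big|=\Big|\int Bu_2^{(m-1)}\Big|\lesssim\|B\|_{H^{-\theta}}\lesssim\lambda_\rho.
\]
In both cases $|u_1^{(m-1)}|\lesssim\lambda_\rho$ on $[-4,4]$. For $j\le m-2$, we have $u_1^{(j)}=-u_2^{(j)}=O(1)$ at a zero of $u^{(j)}$. Successive integration yields $\|\chi_4u\|_{H^\nu}\lesssim\lambda_\rho$. Together with (\ref{eq:tail}), this proves the lemma.
\end{proof}

Let $\Pi_\Ccal$ and $\Pi_E$ be the projections in $L_2[0,1]$ onto $\Ccal$ and $V_E$. Define $\Lcal(J)$ and $\Mcal(J)$ as in (\ref{eq:lip}), for the map $\Pi_\Ccal$ on $L_\infty[0,1]$. The next lemma removes the design. Its second part is the piecewise linear description used in \cite{LS,SW,WS}.

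\begin{lemma}\label{lem:reduce}
For large $n$, the estimator is unique, $\Lcal_P(J)\asymp\Lcal(J)$ and $\Mcal_P(J)\asymp\Mcal(J)$. Moreover,
\begin{equation}\label{eq:faces}
\Lcal(J)=\max_E\|\Pi_E\|_{L_\infty\to L_\infty(J)}\lesssim\sqrt K.
\end{equation}
\end{lemma}

\begin{proof}
Along a segment of data, $\Pi_\Ccal$ is continuous and agrees at each point with one of the finitely many maps $\Pi_E$. This gives ``$\le$'' in the equality. Conversely, take $g\in\Ccal$ with positive coefficients exactly on $E$. Take $r\perp V_E$ with $\ip r{k(\cdot-t)}=-1$ at the other interior knots $t$. Then $\Pi_\Ccal(g+r+e)=g+\Pi_Ee$ for all small $e$. The last bound in (\ref{eq:faces}) follows from Lemma~\ref{lem:inverse}(1).

The Riemann sum of a function $F$ on $P$ has error at most $c_\omega\|F'\|_{L_1[0,1]}/n$. Since $\sum_iN_h\psi(\kappa_i)\lesssim K\|\psi\|_1$, Lemma~\ref{lem:inverse}(1) gives, for $\varphi,\psi\in\Scal$,
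\[
|\ip\varphi\psi_P-\ip\varphi\psi|\lesssim\frac Kn\|\varphi\|_\infty\|\psi\|_1,\qquad\big|\ip1{|\psi|}_P-\|\psi\|_1\big|\lesssim\frac Kn\|\psi\|_1.
\]
The second estimate implies uniqueness. Let $g_1,g_2$ be the fits to $\mathbf y_1,\mathbf y_2$. Choose $f_2\in\Scal$ with $\ip{f_2-g_2}\psi=\ip{\mathbf y_2-g_2}\psi_P$ for all $\psi\in\Scal$. By the Hahn--Banach theorem there is $e\in L_\infty$ such that
\begin{gather*}
\ip{e-(g_1-g_2)}\psi=\ip{\mathbf y_1-\mathbf y_2-(g_1-g_2)}\psi_P,\qquad\forall\ \psi\in\Scal,\\
\|e\|_\infty\le2\|\mathbf y_1-\mathbf y_2\|_\infty+C(K/n)\|g_1-g_2\|_\infty.
\end{gather*}
The optimality conditions give $\Pi_\Ccal f_2=g_2$ and $\Pi_\Ccal(f_2+e)=g_1$. Thus $\|g_1-g_2\|_\infty\lesssim\sqrt K\|e\|_\infty$, and $K^{3/2}/n\to0$ implies $\|e\|_\infty\le3\|\mathbf y_1-\mathbf y_2\|_\infty$. If $\mathbf y_2=g_2|_P$, then $f_2=g_2$. Hence $\Lcal_P(J)\le3\Lcal(J)$ and $\Mcal_P(J)\le3\Mcal(J)$. Exchanging the two inner products proves the reverse bounds.
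\end{proof}

\subsection{Construction of the extremal perturbations}

\begin{proposition}\label{prop:lower}
Let $\Ncal=\Ncal_R$. Then $\Mcal([0,1])\gtrsim\Phi(K)$ and $\Lcal(J_\delta)\gtrsim\Phi(K)$. If $\lfloor\nu\rfloor$ is even, then also $\Mcal(J_\delta)\gtrsim\Phi(K)$.
\end{proposition}

\begin{proof}
For the first claim, take $E=\{\kappa_1\}$ and the nodes $t_1=\dots=t_{m-1}=0$, $t_m=\kappa_1$. For the other two, let $E=\{t_1,\dots,t_m\}$ consist of consecutive knots within $O(h)$ of $\frac12$. Let $T:=V_E$ for the claim about $\Lcal$, and $T:=V_E+\Ccal$ for the claims about $\Mcal$. Move the origin to $t_1$.

Up to a constant factor, the divided difference of $t\mapsto k(\cdot-t)$ at the nodes is $\phi:=B*k_\theta\in V_E$, where $B$ is their B-spline. With $\ell:=2t_m\asymp h$, we have
\begin{equation}\label{eq:phi}
0\le\phi\lesssim(x+h)^{\theta-1}\Ibld_{x>0},\qquad 0\le\phi(x)-k_\theta(x)\lesssim hx^{\theta-2}\ \text{ for }x\ge\ell.
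\end{equation}
Let $R(x):=x^{m-1}b(|x|)$, where $b(x):=x^{2\theta-1}/(2\theta-1)$ if $\theta\ne\frac12$ and $b(x):=\log x$ if $\theta=\frac12$. Off the origin, the Fourier transform of $b(|x|)$ is a nonzero multiple of $|\xi|^{-2\theta}$. Differentiating $m-1$ times shows that $(-i\xi)^\nu\wh R(\xi)=c_*(i\xi)^{-\theta}$ there, with $c_*\ne0$. Multiplying $R$ or $k_\theta$ by a cutoff changes its transform, for $|\xi|\ge1$, by a rapidly decreasing function. Thus, for each fixed $a>0$,
\begin{equation}\label{eq:R}
D(\chi_aR)-c_*\chi_ak_\theta\in L_2\cap L_\infty.
\end{equation}
Define
\[
u:=-(\chi_{1/4}-\chi_{2\ell})\,x^{m-1}\big(b(|x|)-b(\ell)\big),\qquad
e:=c_*k_\theta-D(\chi_{1/4}R)+b(\ell)\,D(\chi_{1/4}x^{m-1}).
\]
By (\ref{eq:R}), $\|e\|_\infty\lesssim1+|b(\ell)|$. The part of $u$ containing $\chi_{2\ell}$ is $\ell^{2\nu-m}Z(x/\ell)$, where $Z:=\chi_2\,(R-b(1)x^{m-1})$. By (\ref{eq:R}) and scaling, its image under $D$ is within $O(h^{\theta-1/2})$ of $c_*k_\theta\Ibld_{x<\ell}$ in $L_2$. Restricting to the original unit interval and using (\ref{eq:phi}), we obtain
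\[
\|e-Du-c_*\phi\|_2\lesssim h^{\theta-1/2}.
\]

The smooth function $u$ vanishes near the nodes and near both endpoints, so $Du\perp V_E$ by (\ref{eq:dual}). Also $u\le0$ for $x\ge0$, and $u\le0$ everywhere if $m-1=\lfloor\nu\rfloor$ is even. In each of the three cases, $Du$ therefore lies in the polar cone of $T$, and the projection of $Du+c_*\phi$ onto $T$ is $c_*\phi$. Let $w$ be the projection of $e$ onto $T$. Then
\begin{equation}\label{eq:w}
\|w-c_*\phi\|_2\lesssim h^{\theta-1/2},\qquad\ip w\phi=\ip e\phi.
\end{equation}

We claim that $\|w\|_{L_\infty[0,Ah]}\gtrsim h^{\theta-1}$ for a large constant $A$. If $\theta\ge\frac12$, then (\ref{eq:phi}) shows that $h^{1/2-\theta}\|\phi\|_{L_2[0,Ah]}$ can be made arbitrarily large by the choice of $A$, and the claim follows from (\ref{eq:w}). If $\theta<\frac12$, then $\|w\|_2\lesssim h^{\theta-1/2}$, while (\ref{eq:dual}) gives $\ip e\phi=\pm(m-1)!\,b(\ell)+O(1)$. Splitting $\ip w\phi$ at $Ah$ yields
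\[
h^{2\theta-1}\lesssim(Ah)^\theta\|w\|_{L_\infty[0,Ah]}+A^{\theta-1/2}h^{2\theta-1},
\]
with a constant independent of $A$. This proves the claim. Consequently,
\[
\|w\|_{L_\infty[0,Ah]}\big/\|e\|_\infty\gtrsim h^{\theta-1}/(1+|b(\ell)|)\asymp\Phi(K).
\]

For $T=V_E$, apply (\ref{eq:faces}). For $T=V_E+\Ccal$, let $g_0:=\sum_{t\in E}k(\cdot-t)$. The projection of $g_0+\eta e$ onto $T$ is $g_0+\eta w$, which lies in $\Ccal\subset T$ for small $\eta>0$. It thus equals $\Pi_\Ccal(g_0+\eta e)$.
\end{proof}

\begin{proposition}\label{prop:intercept}
If $1\in\Ncal$, then $\Lcal([0,1])\gtrsim\sqrt K$.
\end{proposition}

\begin{proof}
Let $\ell:=h^{1/(2\nu)}$. Let $E$ contain all knots in $(0,\frac12]$, together with knots that divide the rest of the interval into gaps of length $\asymp\ell$. Let $\psi$ have the least $L_2$-norm among elements of $V_E$ with $\psi(0)=1$. Evaluation at $0$ is represented on $V_E$ by $\psi/\|\psi\|_2^2$, so $\Lcal([0,1])\ge\|\psi\|_1/\|\psi\|_2^2$. It suffices to prove the following two bounds.

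(i) $\|\psi\|_2\lesssim\sqrt h$. Let $r$ be the residual of projecting $1$ onto $\spn\{k(\cdot-t):t\in E\}$. Then $r\in V_E$ and $r(0)=1$, so $\|\psi\|_2\le\|r\|_2$. The function $u:=u_r$ vanishes on $E\cup\{1\}$, and hence is pinned on $[-\kappa_m,\kappa_m]$. With $\zeta:=\chi_{2\kappa_m}$, (\ref{eq:dual}) and (\ref{eq:ur}) give
\[
\|r\|_2^2=\int_0^1Du=\int_0^1D(\zeta u)+\frac1{\Gamma(1-\nu)}\int_{\kappa_1}^1(1-\zeta)\,u\,t^{-\nu}dt.
\]
The first term is $O(\sqrt h\,\|r\|_2)$ by Lemma~\ref{lem:cut}. For the second, let $I$ run over the intervals spanned by $m$ consecutive points of $E\cup\{1\}$. The vanishing divided difference and Rolle's theorem give
\[
\|u\|_{L_2(I)}^2\lesssim|I|^{2\nu}\iint_{I\times I}\frac{|u^{(m-1)}(x)-u^{(m-1)}(t)|^2}{|x-t|^{1+2\theta}}\,dx\,dt.
\]
The intervals have bounded overlap, so the double integrals sum to $O(\|Du\|_2^2)=O(\|r\|_2^2)$. Also $\sum_I|I|^{2\nu}\int_It^{-2\nu}dt\lesssim h+\ell^{2\nu}=2h$. By the Cauchy--Schwarz inequality, the second term is also $O(\sqrt h\,\|r\|_2)$.

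(ii) $\|\psi\|_1\gtrsim\sqrt h$. Between the knots of $E$ we have $\mu_\psi=t^{-\nu}q(t)\,dt$, and $\|q\|:=\max_{[0,1]}|q|\ge1/|\Gamma(1-\nu)|$. Let $\beta$ be the sum of copies of $\chi$ rescaled to the long gaps. It equals $1$ on a set of measure at least $\frac14$, and $q$ has bounded degree, so $\int q^2\beta\gtrsim\|q\|^2$. Summing (\ref{eq:bump}) over the gaps gives
\[
\int q^2\beta=\ip\psi{D(t^\nu q\beta)}\lesssim\|q\|\,\ell^{-\nu}\|\psi\|_1.
\]
Hence $\|\psi\|_1\gtrsim\ell^\nu=\sqrt h$.
\end{proof}

\subsection{Weighted positivity}

In this subsection, $\varphi$ and $\varphi_1$ are real functions in $H^\nu$ with compact support in $\R\setminus\{0\}$. Define
\[
\varphi^\sharp(t):=e^{(1/2-\nu)t}\begin{pmatrix}\varphi(e^t)\\ \varphi(-e^t)\end{pmatrix},\qquad
\wt\varphi(z):=\int\varphi^\sharp(t)e^{-zt}dt,
\]
and let $G(z):=\Gamma(\nu+\frac12+z)\,\Gamma(\nu+\frac12-z)$.

\begin{lemma}\label{lem:mellin}
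Fix $s\in(-\frac12,\frac12)$ and write $z=s+i\tau$. Then
\begin{gather}
\big\||x|^{-s}D\varphi\big\|_2\lesssim\|e^{-st}\varphi^\sharp\|_{H^\nu},\label{eq:wb}\\
\ip{D\varphi}{D\varphi_1}=\frac1{2\pi^2}\int G(z)\,\wt\varphi_1(-z)^T\begin{bmatrix}\cos\pi z&-\sin\pi\nu\\-\sin\pi\nu&\cos\pi z\end{bmatrix}\wt\varphi(z)\,d\tau.\label{eq:form}
\end{gather}
\end{lemma}

\begin{proof}
By density, assume that the functions are smooth. Put $a:=\frac12-z$. The Fourier transform of $k_a(\pm x)$ is $(\pm i\xi)^{-a}$, and the transpose of $D$ has symbol $(i\xi)^\nu$. We also have
\[
\sin\pi(\nu-a)\,(i\xi)^\nu(-i\xi)^{-a}=\sin\pi\nu\,(i\xi)^{\nu-a}-\sin\pi a\,(-i\xi)^{\nu-a}.
\]
These facts and the reflection formula for $\Gamma$ yield
\[
\int_0^\infty\begin{pmatrix}D\varphi(x)\\ D\varphi(-x)\end{pmatrix}x^{-1/2-z}dx=\mathbf A(z)\wt\varphi(z),
\]
where
\[
\mathbf A(z):=\frac{\Gamma(\nu+\frac12+z)\,\Gamma(\frac12-z)}\pi\begin{bmatrix}\cos\pi(\nu+z)&0\\-\sin\pi\nu&\cos\pi z\end{bmatrix}.
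\]
Stirling's formula gives $\|\mathbf A(z)\|\lesssim(1+|\tau|)^\nu$, so (\ref{eq:wb}) follows from Plancherel's theorem in $t=\log x$. The same theorem gives (\ref{eq:form}), once $\mathbf A(-z)^T\mathbf A(z)$ is computed from $\Gamma(\frac12+z)\Gamma(\frac12-z)=\pi/\cos\pi z$ and $\cos\pi(\nu+z)\cos\pi(\nu-z)=\cos^2\pi z-\sin^2\pi\nu$.
\end{proof}

\begin{proposition}\label{prop:positive}
Let $v:=\varphi^\sharp$.
\begin{itemize}
\item[(1)] If $d<\frac12$, $s:=\frac12-d$ and $w:=e^{-st}v$, then $\ip{D\varphi}{D(|x|^{-2s}\varphi)}\gtrsim\|w'\|_{H^{\nu-1}}^2$.
\item[(2)] If $\lfloor\nu\rfloor$ is odd, $s\in(0,\frac12)$ is fixed and $w:=e^{-st}v$, then
\[
\ip{D\varphi}{D(|x|^{-2s}\varphi)}\ge c\|w\|_{H^\nu}^2-C\|w_+\|_2\|w\|_2.
\]
Here $w_+$ is the componentwise positive part, and $c,C>0$ depend on $\nu$ and $s$.
\item[(3)] If $d=\frac12$, then $\|D\varphi\|_2\gtrsim\|v'\|_{H^{\nu-1}}$. Moreover, there is $A=A(\nu)\ge2$ with the following property. If $y$ is a translate of $t=\log|x|$ and $v$ is supported in $\{A\le y\le Y-A\}$, then
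\[
\Big\langle D\varphi,\,D\Big(\frac{Y-y}y\,\varphi\Big)\Big\rangle\gtrsim Y\,\|(v/y)'\|_{H^{\nu-1}}^2.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $0<s<\frac12$ and $\tau\ge0$. The series for $\Gamma'/\Gamma$ gives
\[
\arg G(z)=\int_{\nu+1/2-s}^{\nu+1/2+s}\ \sum_{j\ge0}\frac\tau{(x+j)^2+\tau^2}\,dx\in[0,\pi s],
\]
because the sum is at most $\pi/2$ when $x\ge1$. Thus $\re G\ge|G|\cos\pi s$ and $\im G\ge0$. Since $\cos\pi z=\cos\pi s\cosh\pi\tau-i\sin\pi s\sinh\pi\tau$, we obtain, for real $\gamma\le\cos\pi s$,
\begin{equation}\label{eq:symbol}
\re\big[G(z)(\cos\pi z-\gamma)\big]\ge|G(z)|\cos\pi s\,(\cos\pi s\cosh\pi\tau-\gamma).
\end{equation}
By conjugation this holds for all $\tau$. Moreover, $|G(z)|\asymp(1+|\tau|)^{2\nu}e^{-\pi|\tau|}$. For $\varphi_1=|x|^{-2s}\varphi$, the two vectors in (\ref{eq:form}) are $\wh w(\tau)$ and its conjugate.

(1) The matrix in (\ref{eq:form}) has the constant eigenvectors $(1,\pm1)^T$, with eigenvalues $\cos\pi z\mp\sin\pi\nu$. Here $\cos\pi s=|\sin\pi\nu|$. For $\gamma=\pm\sin\pi\nu$, the right side of (\ref{eq:symbol}) is therefore at least a constant times $\tau^2(1+\tau^2)^{\nu-1}$.

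(2) By (\ref{eq:symbol}) with $\gamma=0$, the diagonal entries contribute at least $c\|w\|_{H^\nu}^2$. By the beta integral, $G(s+i\tau)$ is the Fourier transform of the positive integrable function
\[
\Omega(t):=\Gamma(2\nu+1)\,e^{-st}\,(2\cosh(t/2))^{-2\nu-1}.
\]
The off-diagonal entries thus contribute
\[
-\frac{\sin\pi\nu}\pi\big(\ip{\Omega*w_1}{w_2}+\ip{\Omega*w_2}{w_1}\big),
\]
where $w=(w_1,w_2)^T$. Since $\sin\pi\nu<0$, a negative contribution can only come from pairing a positive part with a negative part. Young's inequality completes the proof.

(3) Use (\ref{eq:form}) with $s=0$, in the eigenbasis above. Now $G(i\tau)=\pi\tau Q(\tau)/\sinh\pi\tau$ with $Q(\tau):=\prod_{j=1}^{m-1}(j^2+\tau^2)$. The form splits into two scalar forms with symbols
\[
\beta(\tau)^2=\tau\tanh(\pi\tau/2)\,Q(\tau)\qquad\text{and}\qquad\beta(\tau)^2=\tau\coth(\pi\tau/2)\,Q(\tau).
\]
Take $\beta$ smooth and odd in the first case, and positive in the second. In both cases $\beta^2\gtrsim\tau^2(1+\tau^2)^{\nu-1}$, which gives the first claim. Also $|\beta''|\lesssim|\beta|$, and all derivatives of $\beta$ of high order are integrable.

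Let $w$ be one component of $v/y$ in this basis. Take Fourier transforms in $y$ and define $f$ by $\wh f=\beta\wh w$. Since $\wh{yw}=i\wh w'$, an integration by parts gives
\begin{equation}\label{eq:identity}
\frac1{2\pi}\re\int\beta^2\,\wh{yw}\;\overline{\wh{(Y-y)w}}\,d\tau=\int y(Y-y)|f|^2dy-\frac1{2\pi}\int\beta\beta''|\wh w|^2d\tau.
\end{equation}
The last term is $O(\|f\|_2^2)$. On $[1,Y-1]$ we have $y(Y-y)\ge Y-1$.

To treat the remaining $y$, write $f$ as the multiplier $\beta/(i\tau)$ applied to $w'$ in the odd case, and as the multiplier $\beta$ applied to $w$ otherwise. The input has $L_2$-norm $O(\|f\|_2)$, and the convolution kernel is $O(|y|^{-3})$ for $|y|\ge1$. At distance $a\ge1$ from $[A,Y-A]$ we thus have $|f|^2\lesssim a^{-5}\|f\|_2^2$. Outside $[1,Y-1]$ we have $a\ge A-1$ and $|y(Y-y)|+Y\lesssim Ya^2$. Hence (\ref{eq:identity}) is at least $(Y-C-CYA^{-2})\|f\|_2^2$, with $C$ independent of $A$. Since $Y\ge2A$, a large $A$ gives the second claim.
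\end{proof}

\subsection{Preliminary uniform bounds}

We shall use the following elementary inequality. Let $w\in H^\nu$ be supported on one side of $t_0$. Let $p$ be smooth, with each derivative $O(ae^{-\eta|t-t_0|})$ within distance $1$ of that side, where $\eta>0$ is fixed. Then
\begin{equation}\label{eq:hardy}
\|pw\|_{H^\nu}\lesssim a\|w'\|_{H^{\nu-1}}.
\end{equation}
Indeed, $\|w\|_{H^\nu(t,t+2)}\lesssim(1+|t-t_0|)^{1/2}\|w'\|_{H^{\nu-1}}$, and one sums over a partition of unity.

Let $\Ncal=\Ncal_R$, $\|e\|_\infty\le1$ and $0<\rho\le\frac14$. We treat a linear and a constrained case together.
\begin{itemize}
\item[(L)] $g_0=0$ and $g=\Pi_Ee$.
\item[(C)] $\lfloor\nu\rfloor$ is odd, $g_0\in\Ccal$, $g=\Pi_\Ccal(g_0+e)$ and $x_*\in J_\delta$. A number $b\in(0,\frac12)$ is fixed, and $\rho\ge A_1h$ for a sufficiently large constant $A_1\ge c_{\kappa,2}$. Constants may depend on $b$.
\end{itemize}
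In both cases put $\psi:=g-g_0$ and $u:=u_{e-\psi}$. Note that $\|\psi\|_2\le1$.

\begin{proposition}\label{prop:local}
Suppose that $u$ is pinned on $[x_*-2\rho,x_*+2\rho]$. Then $N_\rho\psi(x_*)\lesssim\lambda_\rho\Phi(1/\rho)$ in case (L), and $N_\rho\psi(x_*)\lesssim\lambda_\rho\rho^{b-1/2}$ in case (C).
\end{proposition}

\begin{proof}
(i) \emph{An auxiliary problem.} Let $\Kcal$ consist of the $\varphi\in\Hcal$ with $\varphi(0)=\dots=\varphi^{(m-2)}(0)=0$ that vanish on $E$ in case (L), or are nonpositive at all knots in case (C). This closed convex cone is preserved by smooth nonnegative multipliers. The functional $\Lambda(\varphi):=-\ip{g_0}{D\varphi}$ is nonnegative on it. Put $F:=Du+\psi$. By (\ref{eq:ur}), $|F(x)|\lesssim(1+|x|)^{-1-\nu}$. The optimality conditions for $g$ and (\ref{eq:dual}) show that $u\in\Kcal$, and that
\[
\Psi(\varphi):=\ip{Du-F}{D\varphi}+\Lambda(\varphi)=-\ip g{D\varphi}
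\]
is nonnegative on $\Kcal$ and zero at $u$.

Move the origin to $x_*$. Let $\Kcal_0$ consist of the elements of $\Kcal$ that vanish on $[-2\rho,2\rho]$. Let $u_0$ minimize $\frac12\|D\varphi-F\|_2^2+\Lambda(\varphi)$ over $\Kcal_0$. Comparison with $\varphi=0$ gives $\|Du_0\|_2\lesssim1$. The functional
\[
\Psi_0(\varphi):=\ip{Du_0-F}{D\varphi}+\Lambda(\varphi)
\]
is nonnegative on $\Kcal_0$. If $W\ge0$ is smooth near the support of $u_0$, then $(1\pm\eta W)u_0\in\Kcal_0$ for small $\eta$. Hence $\Psi_0(Wu_0)=0$. Put $v:=u_0^\sharp$ and $L:=\log(1/\rho)$, so that $v$ is supported in $[-L,\log3]$. For even $W$ and fixed $b\in(0,\frac12)$, we have $\||x|^{-b}F\|_2\lesssim1$, and (\ref{eq:wb}) gives
\begin{equation}\label{eq:test}
\ip{Du_0}{D(Wu_0)}\le\ip F{D(Wu_0)}\lesssim\|e^{bt}Wv\|_{H^\nu}.
\end{equation}

(ii) \emph{Decay of $u_0$.} Let $\Delta:=\rho^{1/2}\Phi(1/\rho)$ in case (L) and $\Delta:=\rho^b$ in case (C). We show, for a suitable $b$ in case (L), that
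\begin{equation}\label{eq:decay}
\rho^b+\rho^b\|e^{-bt}v\|_{H^\nu}\lesssim\Delta.
\end{equation}

Consider (L) with $d<\frac12$. Take $s=\frac12-d<b<\frac12$, $W=|x|^{-2s}$ and $w=e^{-st}v$. Proposition~\ref{prop:positive}(1), (\ref{eq:test}), and (\ref{eq:hardy}) with $t_0=\log3$ give
\[
\|w'\|_{H^{\nu-1}}^2\lesssim\|e^{(b-s)t}w\|_{H^\nu}\lesssim\|w'\|_{H^{\nu-1}}.
\]
Now (\ref{eq:hardy}) with $t_0=-L$ gives (\ref{eq:decay}), since $\Delta=\rho^s$.

Consider (L) with $d=\frac12$. Take $b=\frac14$, $y=t+L+A$, $Y=L+2A+2$, $W=(Y-y)/y$ and $w=v/y$. For $y\ge1$ we have $L\le y(1+|t|)$, so $e^{t/4}W$ and its derivatives are $O(L^{-1}e^{-|t|/8})$ for $t\le3$. We may cut $W$ off smoothly on $1\le y\le A$. Proposition~\ref{prop:positive}(3), (\ref{eq:test}) and (\ref{eq:hardy}) give
\[
L\|w'\|_{H^{\nu-1}}^2\lesssim L^{-1}\|v'\|_{H^{\nu-1}}\lesssim L^{-1}\|Du_0\|_2\lesssim L^{-1}.
\]
Apply (\ref{eq:hardy}) with $t_0=-L$ to $\rho^be^{-bt}v=ye^{-b(t+L)}w$. This gives (\ref{eq:decay}), since $\Delta=1/L$.

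Consider (C). Take $W=|x|^{-2b}$ and $w=e^{-bt}v$, so that $\|w_+\|_2=\||x|^{-\nu-b}(u_0)_+\|_2$. To the left of the original unit interval we have $|x|\ge\delta$, and that region contributes $O(1)$. On each knot interval $I$, $u_0$ is nonpositive at the endpoints, so $\|(u_0)_+\|_{L_2(I)}\lesssim h\|u_0'\|_{L_2(I)}$. If $I$ meets the support of $u_0$, then $|x|\ge\rho$ on $I$, and $|x|$ varies there by a factor of at most $2$. Therefore
\[
\|w_+\|_2\lesssim1+\frac h\rho\big\||x|^{1-\nu-b}u_0'\big\|_2\lesssim1+\frac h\rho\|w\|_{H^1}.
\]
Proposition~\ref{prop:positive}(2) and (\ref{eq:test}) give $\|w\|_{H^\nu}^2\lesssim\|w\|_{H^\nu}+(h/\rho)\|w\|_{H^\nu}^2$. For large $A_1$ the last term is absorbed, and (\ref{eq:decay}) follows.

(iii) \emph{Comparison.} Let $\varpi:=(1+|x|/\rho)^b$ and $\zeta:=\chi_{4\rho}$. The function $(\zeta u_0)^\sharp$ is supported within $\log4$ of $t=-L$. Thus (\ref{eq:wb}) and (\ref{eq:decay}) imply
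\[
\|(F-Du_0)/\varpi\|_2+\|\varpi D(\zeta u_0)\|_2\lesssim\Delta.
\]
Let $u_1:=u-u_0$. We have $\Psi(u)=\Psi_0(u_0)=0$, $u_0\in\Kcal$, $\zeta u\in\Kcal$ and $(1-\zeta)u\in\Kcal_0$. Hence
\[
\|Du_1\|_2^2=\Psi(u_1)-\Psi_0(u_1)=-\Psi(u_0)-\Psi_0(u)\le-\Psi_0(\zeta u)\le\ip{F-Du_0}{D(\zeta u)}.
\]
Since $u_1=u$ on $[-2\rho,2\rho]$, it is pinned there. Writing $\zeta u=\zeta u_0+\zeta u_1$ and using Lemma~\ref{lem:cut}, we get $\|Du_1\|_2^2\lesssim\Delta(\Delta+\lambda_\rho\|Du_1\|_2)$. So $\|Du_1\|_2\lesssim\lambda_\rho\Delta$. Finally, $\psi=(F-Du_0)-Du_1$, and the Cauchy--Schwarz inequality gives
\[
N_\rho\psi(x_*)\lesssim\rho^{-1/2}\|\psi/\varpi\|_2\lesssim\rho^{-1/2}\lambda_\rho\Delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:RL}--\ref{thm:Caputo}}

By Lemma~\ref{lem:reduce}, we may work with $\Lcal$ and $\Mcal$. Theorem~\ref{thm:Caputo} follows from (\ref{eq:faces}) and Proposition~\ref{prop:intercept}. Proposition~\ref{prop:lower} gives all the other lower bounds. Two upper bounds remain.

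(i) $\Lcal([0,1])\lesssim\Phi(K)$ for $\Ncal=\Ncal_R$. By (\ref{eq:faces}), it suffices to bound $|\psi(x_*)|$ in case (L). Let $\rho$ be the distance from $x_*$ to the $m$th nearest node of $E$. Any $m$ nodes span a length of at least $c_{\kappa,1}h$, so $h\lesssim\rho\le1$. Lemma~\ref{lem:inverse}(2) gives $|\psi(x_*)|\lesssim N_\rho\psi(x_*)$, which is $O(1)$ if $\rho>\frac14$.

Let $\rho\le\frac14$. The function $u$ vanishes at the nodes, with their multiplicities. By Rolle's theorem and the B-spline formula, it is pinned on $[x_*-2\rho,x_*+2\rho]$. Proposition~\ref{prop:local} gives $|\psi(x_*)|\lesssim\lambda_\rho\Phi(1/\rho)\lesssim\Phi(K)$. When $d=\frac12$, the last step uses $\Phi(1/\rho)\lesssim(K\rho)^{-1/4}\Phi(K)$.

(ii) $\Mcal(J_\delta)\lesssim K^\varepsilon$ for $\Ncal=\Ncal_R$ and odd $\lfloor\nu\rfloor$. Now $m$ is even. Consider case (C) with $b>\frac12-\varepsilon$. Call a knot active if its coefficient in $g$ is positive. Then $u\le0$ at all knots, and $u=0$ at the active ones. Let $\rho_1$ be the least radius of a closed interval centered at $x_*$ that contains $m/2$ pairwise nonadjacent active knots. Put $\rho_1=\infty$ if there is no such interval.

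Suppose $A_1h\le\rho\le\min(\rho_1,\delta/2)$. Choosing greedily from the left, we can cover the active knots in $(x_*-\rho,x_*+\rho)$ by at most $m/2-1$ pairs $\{\kappa_i,\kappa_{i+1}\}$. Let $Q$ be the product of the corresponding factors $(t-\kappa_i)(t-\kappa_{i+1})$. It has degree at most $m-2$ and is nonnegative at every knot. On this interval $Q\mu_\psi=-Q\mu_{g_0}\le0$, so Lemma~\ref{lem:inverse}(3) gives
\begin{equation}\label{eq:point}
|\psi(x_*)|\lesssim N_\rho\psi(x_*).
\end{equation}
If $\rho_1\ge\delta/2$, the choice $\rho=\delta/2$ shows that $|\psi(x_*)|\lesssim1$.

Otherwise take $\rho:=\max(\rho_1,A_1h)$. Then (\ref{eq:point}) still holds, by Lemma~\ref{lem:inverse}(1) when $\rho=A_1h$. Take the $m/2$ nonadjacent active knots, the knot following each of them, and the knot preceding the first. These are $m+1$ distinct points of $[x_*-2\rho,x_*+2\rho]$ at which $u$ weakly alternates in sign. For each $j\le m-1$, two consecutive divided differences of order $j$ therefore have weakly opposite signs. For $j\le m-2$ this produces a zero of $u^{(j)}$. For $j=m-1$, a convex combination $B$ of the two B-splines satisfies $\int Bu^{(m-1)}=0$. Hence $u$ is pinned, and Proposition~\ref{prop:local} gives
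\[
|\psi(x_*)|\lesssim\sqrt{\log K}\,K^{1/2-b}\lesssim K^\varepsilon.
\]
This completes the proof of the three theorems. \qed

\section{Applications to Shape Constrained Estimation}\label{sec:appl}

Consider the model $y_i=f(x_i)+\sigma\epsilon_i$ with fixed $\sigma>0$ and independent standard normal errors. The next result shows that the constant $\Mcal_P(J)$ controls both the bias and the stochastic error.

\begin{proposition}\label{prop:risk}
Under the assumptions of Section~\ref{sec:results}, every $f\in C[0,1]$ satisfies
\[
\mathbb E\,\|\wh f_{\mathbf y}-f\|_{L_\infty(J)}\lesssim\big(1+\Mcal_P(J)\big)\Big(\inf_{g_0\in\Ccal}\|f-g_0\|_\infty+\sigma\sqrt{\frac{K\log K}n}\,\Big).
\]
\end{proposition}

\begin{proof}
Let $Z$ be the projection of $(\epsilon_i)$ onto $\Scal$ in $\ip\cdot\cdot_P$. Replacing the errors by $Z|_P$ does not change the fit. By the definition of $\Mcal_P(J)$, it suffices to bound $\mathbb E\|Z\|_\infty$. By Lemma~\ref{lem:inverse}(1) and the quadrature estimate in the proof of Lemma~\ref{lem:reduce}, point evaluation has norm $O(\sqrt K)$ on $(\Scal,\ip\cdot\cdot_P)$. Hence $Z(x)$ is a centered normal variable with variance $O(K/n)$. Let $Z_i$ be the mean of $|Z|$ on the $i$th knot interval. Jensen's inequality gives $\mathbb E\exp(cnZ_i^2/K)\le2$ for some $c>0$. Lemma~\ref{lem:inverse}(1) now yields $\mathbb E\|Z\|_\infty\lesssim\mathbb E\max_iZ_i\lesssim\sqrt{K\log K/n}$.
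\end{proof}

For example, let $f=p+\int_0^1k(\cdot-t)\,q(t)\,dt$ with $p\in\Ncal$ and $0\le q\le1$. Move the mass of $q$ on each knot interval to its right endpoint. Since $k$ is nondecreasing, the errors telescope, and the resulting $g_0\in\Ccal$ satisfies $\|f-g_0\|_\infty\lesssim1/K$.

With $K\asymp(n/\log n)^{1/3}$, the risk on $[0,1]$ is then $O((\log n/n)^{(1-d)/3})$ for $\Ncal_R$ and $O((\log n/n)^{1/6})$ for $\Ncal_C$. Uniform consistency on this class thus survives the loss of the uniform Lipschitz property. For $\Ncal_R$ and odd $\lfloor\nu\rfloor$, Theorem~\ref{thm:parity} improves the bound on $J_\delta$ to $O(n^{-1/3+\varepsilon})$. We do not claim that these risk rates are optimal.

\section{Concluding Remarks}\label{sec:concl}

The uniform Lipschitz theorem of \cite{LS} does not extend to any noninteger order $\nu>1$ for either standard fractional derivative. Theorems~\ref{thm:RL} and \ref{thm:Caputo} give the exact order of the loss. By (\ref{eq:faces}), they also show that the analogue of de Boor's conjecture is false for these spline spaces.

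Three questions are left open: the exact order of $\Mcal_P(J_\delta)$ when $\lfloor\nu\rfloor$ is odd, the order of $\Mcal_P$ under the Caputo constraint, and whether the condition $K^{3/2}/n\to0$ can be weakened to $K/n\to0$.

\end{document}
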